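# Sharp Bounds on Timing Risk for Poisson Stopping Opportunities with Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon optimal stopping of a reward driven by Brownian motion. Stopping is allowed at time zero, at maturity, and at random times that have the law of a Poisson process with rate $\lambda$. These times may depend on the reward in any non-anticipating way. We determine the extreme values of the loss relative to unrestricted stopping as $\lambda\to\infty$, starting from the continuation region. Under an integrable lower bound on the drift and with a smooth, non-degenerate exercise boundary, the largest loss is $(\beta^2A+o(1))\log\lambda/\lambda$. Here $A$ is the expected decay rate of the reward at optimal early exercise, and $\beta^2\approx0.408$ is universal. The result covers Black–Scholes max-calls on any number of independent assets whose dividend yields exceed the non-negative interest rate. For the call on one such asset, the smallest loss is asymptotic to an explicit multiple of $(\log\lambda)^2/\lambda^3$, and no arrival process with mean rate $\lambda$ does asymptotically better. Independent arrivals lose $O(1/\lambda)$.

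## 1 Introduction

Following Dupuis and Wang [DW02], limited liquidity is often modeled by allowing an agent to stop only at the events of a Poisson process. This process is usually taken to be independent of the reward. Under mild conditions the agent then loses $O(1/\lambda)$ relative to an American contract, where $\lambda$ is the arrival rate.

Dekker, Laeven, Schoenmakers and Vellekoop [DLSV23] drop independence and develop simulation methods for general arrivals. They also introduce *timing risk*: the value under random opportunities, with one added at maturity, minus the value of a comparable Bermudan contract. In their real options example, timing risk is $-0.30$ under independent Poisson arrivals. It becomes $-1.27$ or $+0.05$ when the intensity falls or rises with the price, at an unchanged mean rate.

This paper asks how far such examples can be pushed. We fix the law of the reward, require the arrivals to be exactly Poisson in law, and vary only the dependence. No amount of data on prices alone, or on arrivals alone, distinguishes these models from the independent one. For the call contract in that example, the losses relative to the American value behave as follows when $\lambda\to\infty$.

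| Dependence | Loss |
|---|---|
| most favorable | $\sim\frac1{24}\,a_0\,p_0^4\,(\log\lambda)^2/\lambda^3$ |
| none | $O(1/\lambda)$ |
| least favorable | $\sim\beta^2A\,\log\lambda/\lambda$ |

The constants $A$, $a_0$ and $p_0$ come from the American problem. The last line holds for a general class of multi-dimensional problems with a smooth exercise boundary.

The order of the worst case is that of the longest gap in a Poisson process. The constant is less evident, because the agent knows the dependence structure and can stop ahead of a gap. We show that a price-dependent period without arrivals, of total length almost $\log\lambda/\lambda$, can be concealed in a Poisson process. We then solve a game in which this period is spent, in pieces, against the agent. In the best case the optimal American exercise time is itself concealed among the arrivals. This is possible except very close to maturity, where its density exceeds $\lambda$.

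For independent or deterministic opportunities, convergence rates are studied in [DW02, DW05] and, through the equivalent penalty equation, in [HRW13]. Lange and Ralph [LR26] characterize the high-intensity limit for Hunt processes with independent Poisson arrivals, and Saarinen and Taipale [ST26] treat independent Erlang arrivals. State-dependent and controlled intensities appear in [H21, HZ22], where the law of the arrivals is not held fixed. Our models are causal couplings in the sense of [ABZ20, BL18]. We are not aware of earlier bounds over all such couplings of a reward with its stopping opportunities.

Several ingredients are borrowed. Point processes that are Poisson only in their own filtration occur in models of insider trading [CX13]. Our game is a finite-fuel problem in the tradition of [BSW80]. Its constant $\beta$ is known from another question: $\sqrt2\beta\approx0.9034$ describes the parabolic regime of American exercise boundaries near expiry [DHRW93, LV03].

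The remainder is arranged as follows. Section 2 states the problem and the results. Section 3 constructs dependent Poisson arrivals. Sections 4 and 5 treat the worst and the best case, and Section 6 concludes. The more technical proofs are in the Appendix.

## 2 Optimal Stopping on Dependent Poisson Times

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $\varphi_t$ for the centered normal density with variance $t$, and $|B|$ for Lebesgue measure. Positive constants $c,C$ may change from line to line.

### 2.1 Problem definition

Let $W$ be a standard Brownian motion in $\mathbb R^d$ and let $Z_t=g(t,W_t)\ge0$, $0\le t\le T$, be the reward. Let $v(t,x)$ be the value function of unrestricted stopping on $[t,T]$, and put
$$V=v(0,0),\qquad u=v-g,\qquad \tau^*=\inf\{t:u(t,W_t)=0\}\le T.$$

A *model* is a filtered probability space satisfying the usual conditions, on which $W$ is an $\mathbb F$-Brownian motion, together with $\mathbb F$-stopping times $0<\tau_1<\tau_2<\cdots\to\infty$. Its value is
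$$Y_0=\sup_{\mathbb F\text{-stopping times }\mathfrak t\in\mathcal T}\mathbb E[Z_{\mathfrak t}],\qquad \mathcal T=\{0,T\}\cup\{\tau_i:\tau_i\le T\}.$$
This is the setting of [DLSV23, Section 2] with an opportunity at maturity.

In a *Poisson model* of rate $\lambda$, the sequence $(\tau_i)$ has the law of the events of a Poisson process with rate $\lambda$. Its $\mathbb F$-intensity need not be constant. We study
$$\overline L(\lambda)=\sup\,(V-Y_0),\qquad \underline L(\lambda)=\inf\,(V-Y_0),$$
where both extrema are over Poisson models of rate $\lambda$.

**Assumption 1.**

(i) The functions $g$ and $v$ are continuous, $\mathbb E[\sup_tZ_t^2]<\infty$, and $u(0,0)>0$.

(ii) The process $Z_t+\int_0^t\ell_s\,ds$ is a submartingale for some non-negative, non-decreasing process $\ell$, adapted to $W$, with $\mathbb E[\ell_T^4]<\infty$.

(iii) On $[0,T)\times\mathbb R^d$ there is a continuous function $\xi$ with $\{u=0\}=\{\xi\ge0\}$. On a relatively open neighborhood $O$ of $\Gamma=\{\xi=0\}$, the functions $g$ and $\xi$ are $C^2$, $|\nabla_x\xi|=1$, and
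$$a:=-(\partial_t+\tfrac12\Delta)g>0.$$
Moreover, $u/(a\xi^2)\to1$ as $\xi\uparrow0$, uniformly on compact subsets of $O$.

Thus $\xi$ is a signed distance to the exercise boundary, and the last condition is the usual quadratic form of smooth fit. The assumption covers the max-call without jumps in [DLSV23].

**Proposition 2.** *Let $Z_t=e^{-rt}(\max_jX_t^j-\mathcal K)^+$, where $dX^j_t=(r-\delta_j)X^j_t\,dt+\sigma_jX^j_t\,dW^j_t$, with $\mathcal K,\sigma_j,X_0^j>0$ and $\delta_j>r\ge0$. If $V>Z_0$, then Assumption 1 holds and $\mathbb P(\tau^*<T)>0$.*

**Proof.** See Appendix A.1. ∎

### 2.2 Main results

Let $\beta\approx0.6388$ be the unique root in $(0,1)$ of
$$\beta^3\Phi(\beta)=(1-\beta^2)\varphi(\beta),\tag{1}$$
and let $A=\mathbb E\big[a(\tau^*,W_{\tau^*})1_{\{\tau^*<T\}}\big]$.

**Theorem 3.** *Under Assumption 1, $A<\infty$ and*
$$\lim_{\lambda\to\infty}\frac{\lambda}{\log\lambda}\,\overline L(\lambda)=\beta^2A .$$

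Self-excitation gives no protection against the worst case.

**Corollary 4.** *Fix $\alpha>0$ and $\kappa\in(0,1)$. Theorem 3 holds with the same limit if the Poisson law is replaced by the law of the Hawkes process with intensity $\lambda+\sum_{\tau_i<t}\kappa\alpha\lambda e^{-\alpha\lambda(t-\tau_i)}$.*

This process has long-run mean rate $\lambda/(1-\kappa)$. At equal mean rates, its leading worst-case loss is therefore $1/(1-\kappa)$ times the Poisson one.

For the best case, consider Proposition 2 with $d=1$, and drop the index $j$. Put
$$y_t=\sigma^{-1}\log(X_t/\mathcal K)=y_0+\mu t+W_t,\qquad \mu=(r-\delta)/\sigma-\sigma/2,$$
$$a_0=e^{-rT}(\delta-r)\mathcal K,\qquad p_0=\varphi_T(y_0+\mu T)\,\mathbb P(\tau^*=T\mid y_T=0).$$
The conditional law is that of a Brownian bridge. So $p_0$ is the density, at the strike, of the paths that are not exercised early.

**Theorem 5.** *For this call, with $\delta>r\ge0$ and $V>Z_0$, we have $p_0>0$ and*
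$$\lim_{\lambda\to\infty}\frac{\lambda^3}{(\log\lambda)^2}\,\underline L(\lambda)=\frac{a_0\,p_0^4}{24}.$$
*The limit is the same if the infimum is over all models in which every interval $I$ contains at most $\lambda|I|$ arrivals in expectation.*

The second statement includes every feedback intensity with mean $\lambda$.

Let $Y^{\rm Ber}$ be the Bermudan value for the dates $iT/n$, $0\le i\le n=\lceil\lambda T\rceil$. The timing risk is $R_T=Y_0-Y^{\rm Ber}$.

**Corollary 6.** *Take extrema over Poisson models of rate $\lambda\to\infty$. Under Assumption 1 with $A>0$,*
$$\inf R_T\sim-\beta^2A\log\lambda/\lambda.$$
*For the call of Theorem 5, $\sup R_T\sim V-Y^{\rm Ber}$, which is positive and $O(1/\lambda)$.*

**Remark 7.** A mean rate alone does not control the worst case. For the call, the intensity $\lambda1_{\{X_t<\mathcal K\}}/\mathbb P(X_t<\mathcal K)$ has mean $\lambda$ and produces only worthless opportunities.

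### 2.3 The regret process

Write the Doob–Meyer decomposition as $v(t,W_t)=V+m_t-K_t$. The increasing process $K$ is continuous and grows only when $u(t,W_t)=0$; see [KS98, Appendix D]. Define
$$D_t=u(t,W_t)+K_t=V+m_t-Z_t\ge0.$$
Martingales and submartingales of the Brownian filtration keep these properties in every model. Hence, for stopping times $\mathfrak r\le\mathfrak t\le T$,
$$V-\mathbb E[Z_{\mathfrak t}]=\mathbb E[D_{\mathfrak t}],\qquad \mathbb E[D_{\mathfrak t}-D_{\mathfrak r}]\le\mathbb E[\ell_T(\mathfrak t-\mathfrak r)].\tag{2}$$
Since $D_{\tau^*}=0$, stopping at the first opportunity from $\tau^*$ onward loses at most $\mathbb E[\ell_T]/\lambda$, both on the Bermudan grid and under independent Poisson arrivals.

**Lemma 8.** *Under Assumption 1, $dK_t=(a1_{\{\xi\ge0\}})(t,W_t)\,dt$ while $(t,W_t)\in O$, and $\tau^*$ has a density $f$ on $(0,T)$.*

**Proof.** See Appendix A.2. ∎

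## 3 Constructing Dependent Poisson Arrivals

Our constructions first place the arrivals that matter and then add others to restore the Poisson law.

**Lemma 9.** *Let $W$ be an $\mathbb F$-Brownian motion and $N'$ an $\mathbb F$-adapted simple point process on $(0,T]$. Suppose that $N'$ has, in its own filtration, a predictable intensity $\lambda'_t\le\lambda$. Then $N'$ can be completed to a Poisson model of rate $\lambda$ by adding points which, given $\mathcal F_\infty$, are Poisson with rate $\lambda-\lambda'_t$.*

**Proof.** Set $\lambda'_t=0$ for $t>T$. Take an independent unit Poisson measure $\mathcal P$ on $\mathbb R_+^2$, and put
$$N(dt)=N'(dt)+\mathcal P(dt\times[0,\lambda-\lambda_t']).$$
In the filtration generated by $N'$ and $\mathcal P$, the simple point process $N$ has compensator $\lambda t$. It is Poisson by Watanabe's theorem [B81, Chapter II]. Enlarging $\mathbb F$ by $\mathcal P$ leaves $W$ a Brownian motion. ∎

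**Lemma 10.** *Let $B\subset(0,T]$ be a predictable random set with $|B|\le s$, $\mathbb P(B=\emptyset)\ge\varepsilon$, and $\mathbb P(t\in B)\le q$ for all $t$. There is a Poisson model of rate $\lambda$ in which*
$$\mathbb P(B\text{ contains an arrival})\le\lambda s\,e^{\lambda s}q/\varepsilon.$$
*All its arrivals belong to a Poisson process of rate $2\lambda$ that is independent of $(W,B)$.*

**Proof.** Obtain $N'$ from an independent Poisson process of rate $\lambda$ by deleting the points in $B$. Given $B$, the law of $N'$ on $(0,t)$ has density
$$\Lambda_t(B,\omega)=e^{\lambda|B\cap(0,t)|}\,1\{\omega\text{ has no point in }B\cap(0,t)\}$$
with respect to the Poisson law. By Bayes' formula, the conditional probability of $\{t\in B\}$ given the past of $N'$ is
$$\pi_t=\frac{\mathbb E[1_{\{t\in B\}}\Lambda_t(B,\omega)]}{\mathbb E[\Lambda_t(B,\omega)]}\bigg|_{\omega=N'}\le\frac{e^{\lambda s}q}{\varepsilon},$$
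where we used $\Lambda_t(\emptyset,\omega)=1$. The intensity of $N'$ in its own filtration is $\lambda(1-\pi_t)$. Lemma 9 therefore adds points at rate $\lambda\pi_t$, and their expected number in $B$ is at most the stated bound. The last assertion is clear from the construction. ∎

## 4 The Least Favorable Dependence

Assumption 1 is in force throughout this section.

### 4.1 A blocking game

Near the boundary, $\xi(t,W_t)$ resembles a one-dimensional Brownian motion $b$. Up to the factor $a$, the processes $K$ and $D$ resemble
$$\widehat K_t=\int_0^t1_{\{b_{t'}>0\}}\,dt',\qquad \widehat D_t=(b_t^-)^2+\widehat K_t.$$
Suppose an opponent may forbid stopping for a total time $s$. The next lemma provides a single set of times $J$ that serves both players. Blocking $J$ forces an expected cost of at least $\beta^2s$, while an agent who manages to stop in $J$ pays at most that.

**Lemma 11.** *Let $s>0$ and let $b$ be a Brownian motion with $b_0\le-\sqrt s$. There are a finite stopping time $\zeta$, an open predictable set $J\subset(0,\zeta)$ with $|J|=s$, and a continuous martingale $M$, all determined by $b$, with the following properties.*

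*(i) $M_0=\beta^2s$, $\ \widehat K_{t\wedge\zeta}\le M_t\le3s$, and $M_t=\widehat K_\zeta$ for $t\ge\zeta$.*

*(ii) $\widehat D_t\le M_t$ for $t\in J$, and $\widehat D_t\ge M_t$ for $t\notin J$.*

*(iii) Let $\theta$ be the first time at which $b=-\beta\sqrt s$. Then $J\subset(\theta,\zeta)$. The joint law of $(\zeta-\theta)/s$, $(J-\theta)/s$ and $t\mapsto(M-\widehat D)_{\theta+st}/s$ does not depend on $s$ or $b_0$.*

**Proof.** Define the remaining budget $S$ as the absolutely continuous solution of
$$S_0=s,\qquad 1_{\{b_t>-\beta\sqrt{S_t}\}}\le-\dot S_t\le1_{\{b_t\ge-\beta\sqrt{S_t}\}}\quad\text{a.e.},$$
stopped at its first zero $\zeta$. For each continuous path, any uniform limit of Euler schemes is a solution. Of two solutions, the larger decreases at least as fast, so the solution is unique. The Euler schemes therefore converge, and $S$ is adapted.

The semimartingale $b+\beta\sqrt S$ has quadratic variation $t$, so it spends no Lebesgue time at zero. Hence $\dot S=-1_J$ a.e., where
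$$J=\{t\in(0,\zeta):b_t>-\beta\sqrt{S_t}\}.$$
Brownian motion spends infinite time above zero, so $\zeta<\infty$ and $|J|=s$.

Let $\Psi(x,s)=\mathbb E[((x+\sqrt sG)^-)^2]$ with $G$ standard normal, and set
$$F(x,s)=\begin{cases}\beta^2s,&x\le-\beta\sqrt s,\\[2pt] s+(x^-)^2-\Psi(x,s)/\Psi(-\beta,1),&x>-\beta\sqrt s.\end{cases}$$
The two expressions agree on the interface. Their $x$-derivatives agree by (1), because
$$\Psi(-\beta,1)=(1+\beta^2)\Phi(\beta)+\beta\varphi(\beta),\qquad \Psi_x(-\beta,1)=-2(\beta\Phi(\beta)+\varphi(\beta)).$$
In the first region, $F\le(x^-)^2$. In the second, $(x^-)^2\le F\le2s$, since $\Psi$ decreases in $x$. There we also have $\frac12F_{xx}-F_s=-1_{\{x>0\}}$ for $x\neq0$, since $\Psi$ solves the heat equation.

Now $F(x,s)=sF(x/\sqrt s,1)$, and $F(\cdot,1)$ has a Lipschitz derivative. Itô's formula thus shows that
$$M_t=F(b_{t\wedge\zeta},S_{t\wedge\zeta})+\widehat K_{t\wedge\zeta}$$
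is a local martingale. It is bounded by $3s$, and $F(\cdot,0)=0$. This gives (i) and (ii). Brownian scaling and the strong Markov property give (iii). ∎

### 4.2 Localization at the exercise boundary

Put
$$h=\frac{\log\lambda}\lambda,\qquad z=\sqrt{h\log\lambda},\qquad w=h(\log\lambda)^2.$$
Fix a small $\eta>0$ and define
$$\vartheta=(T-\eta)\wedge\inf\{t:|W_t|\ge1/\eta\},\qquad \rho=\inf\{t<T:\xi(t,W_t)\ge-z\},\qquad \mathcal E=\{\rho<\vartheta\}.$$
For large $\lambda$ we have $\{\tau^*\le\vartheta\}\subset\mathcal E$. Let $A_\eta=\mathbb E[a(\tau^*,W_{\tau^*})1_{\{\tau^*\le\vartheta\}}]$, which increases to $A$ as $\eta\downarrow0$.

On $\mathcal E$, write $a_\rho=a(\rho,W_\rho)$ and apply Lemma 11, with some $s\in[h/2,2h]$, to the $(\mathcal F_{\rho+t})$-Brownian motion
$$b_t=-z+\nabla_x\xi(\rho,W_\rho)\cdot(W_{\rho+t}-W_\rho).$$

**Lemma 12.** *There is an $(\mathcal F_{\rho+t})$-stopping time $\bar w\le w$ such that the following hold as $\lambda\to\infty$. All error terms have deterministic bounds that do not depend on the model.*

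*(i) On $\mathcal E$ we have $a_\rho\le C$, and $D_t\ge ch\log\lambda$ for $t\le\rho$. Moreover, $\mathbb E[a_\rho1_{\mathcal E}]\to A_\eta$.*

*(ii) On $\mathcal E$, uniformly in $t\le\bar w$,*
$$K_{\rho+t}=(1+o(1))\,a_\rho\widehat K_t+o(h),\qquad D_{\rho+t}=(1+o(1))\,a_\rho\widehat D_t+o(h).$$

*(iii) The event $\mathcal G=\mathcal E\cap\{\zeta<\bar w,\ \tau^*\le\rho+w\}$ satisfies $\mathbb P(\mathcal G\mid\mathcal F_\rho)\ge1-o(1)$ on $\mathcal E$.*

**Proof.** See Appendix A.2. ∎

### 4.3 Lower bound in Theorem 3

Fix $\varepsilon\in(0,1/2)$ and take $s=(1-\varepsilon)h$.

*Step 1: the model.* Call a time $t$ *quiet* if $\int_{t-2w}^{t+2w}f\le w\log\lambda$, where $f=0$ outside $(0,T)$. The Hardy–Littlewood maximal function $f^*$ of $f$ is finite almost everywhere, so $f^*(\tau^*)<\infty$ a.s. on $\{\tau^*<T\}$. On $\mathcal G$ we have $\int_{\rho-2w}^{\rho+2w}f\le6wf^*(\tau^*)$. Consequently,
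$$\mathbb P(\mathcal E,\ \rho\text{ is not quiet})\to0.$$

Toss an independent coin at time zero, with probability $1-\varepsilon$ of heads. Let $\mathcal E'$ be the event that $\mathcal E$ occurs, $\rho$ is quiet and the coin shows heads. Set $B=\rho+(J\cap(0,w])$ on $\mathcal E'$, and $B=\emptyset$ otherwise.

If $\mathbb P(t\in B)>0$, then $[t-w,t]$ contains a quiet time. Lemma 12(iii) then gives, for large $\lambda$,
$$\mathbb P(t\in B)\le\mathbb P(\mathcal E,\ \rho\in[t-w,t])\le2\int_{t-w}^{t+w}f\le2w\log\lambda.$$
Since $e^{\lambda s}=\lambda^{1-\varepsilon}$, Lemma 10 yields a Poisson model in which $B$ contains an arrival with probability $O(\lambda^{-\varepsilon}(\log\lambda)^5)$.

*Step 2: the agent's regret.* Let $\mathfrak t\in\mathcal T$ be a stopping time in this model. We may assume $\mathbb E[D_{\mathfrak t}]\le A_\eta h$, as otherwise the desired bound holds. By Lemma 12(i) and Markov's inequality, $\mathbb P(\mathcal E,\ \mathfrak t<\rho)\le C/\log\lambda$.

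Put $\mathfrak s=(\mathfrak t-\rho)^+$. On $\mathcal E'$, outside an event of probability $o(1)$, the event $\mathcal G$ occurs, $\mathfrak t\ge\rho$, and $\mathfrak s\notin J$. There, Lemmas 11 and 12(ii) give
$$D_{\mathfrak t}\ge a_\rho M_{\mathfrak s}-o(h).\tag{3}$$
Indeed, if $\mathfrak s\le\zeta$, use $\widehat D_{\mathfrak s}\ge M_{\mathfrak s}$. If $\mathfrak s>\zeta$, use $D_{\mathfrak t}\ge K_{\rho+\zeta}$ and $\widehat K_\zeta=M_{\mathfrak s}$.

Because $D\ge0$ and $M\le3h$, the exceptional event changes the expectation bound by only $o(h)$. Since $\mathcal E'\in\mathcal F_\rho$, optional sampling yields
$$\mathbb E[D_{\mathfrak t}]\ge\mathbb E[a_\rho M_{\mathfrak s}1_{\mathcal E'}]-o(h)=\beta^2(1-\varepsilon)^2A_\eta h-o(h),$$
uniformly in $\mathfrak t$. Letting $\varepsilon,\eta\downarrow0$ proves $\liminf\overline L(\lambda)/h\ge\beta^2A$.

### 4.4 Upper bound in Theorem 3

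Now take $s=(1+2\varepsilon)h$ and any Poisson model. We use the law of the arrivals only through
$$\mathbb P(\text{no arrival in }I)\le e^{-\lambda|I|}\tag{4}$$
for deterministic finite unions of intervals $I$.

Let $H$ be the longest gap in $\mathcal T$. A gap longer than $x$ contains an interval of length $x-1/\lambda$ that starts in $\lambda^{-1}\mathbb Z$. Hence $\mathbb P(H>x)\le(\lambda T+1)e^{1-\lambda x}$, and $\|H\|_4\le Ch$. By (2), $\overline L(\lambda)=O(h)$. Together with Section 4.3, this shows $A<\infty$.

*Step 1: the strategy.* On $\mathcal E$, the agent waits for the first $t\in J$ with $t\le\zeta\wedge\bar w$ at which $\rho+t$ is an arrival. If there is one, call it $\mathfrak s$ and declare *success*. Otherwise put $\mathfrak s=\zeta\wedge\bar w$ and declare *failure*. Define
$$\mathfrak r=\begin{cases}\rho+\mathfrak s&\text{on success},\\ \inf\{t\ge\rho+\mathfrak s:u(t,W_t)=0\}&\text{on failure},\\ \tau^*&\text{off }\mathcal E.\end{cases}$$
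This is a stopping time, because $\tau^*>\vartheta$ off $\mathcal E$. The agent stops at the first point $\mathfrak t\ge\mathfrak r$ of $\mathcal T$.

On success, $\widehat D_{\mathfrak s}\le M_{\mathfrak s}$. On failure, $D_{\mathfrak r}=K_{\rho+\mathfrak s}$ and $\widehat K_{\mathfrak s}\le M_{\mathfrak s}$. Off $\mathcal E$, $D_{\mathfrak r}=0$. Lemma 12 and optional sampling give
$$\mathbb E[D_{\mathfrak r}]\le\mathbb E[a_\rho M_{\mathfrak s}1_{\mathcal E}]+o(h)=\beta^2(1+2\varepsilon)A_\eta h+o(h).\tag{5}$$
We have $\mathfrak t-\mathfrak r\le H$, and $\mathfrak t=\mathfrak r$ unless there is a failure or $\vartheta<\tau^*<T$. By (2) and Hölder's inequality,
$$\mathbb E[D_{\mathfrak t}-D_{\mathfrak r}]\le Ch\,\big(\mathbb P(\text{failure})+\mathbb P(\vartheta<\tau^*<T)\big)^{1/2},\tag{6}$$
with $C$ independent of $\eta$ and $\varepsilon$.

*Step 2: failure is unlikely in every model.* Fix $\eta'>0$. The set $J$ is open and has measure $(1+2\varepsilon)h$. By Lemma 11(iii), there is a $k$, independent of $\lambda$, such that the $k$ longest components of $J$ have total length at least $(1+\varepsilon)h$ with probability at least $1-\eta'$.

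A failure on $\mathcal G$ means that $\rho+J$ contains no arrival. Shrink its $k$ longest components to have endpoints in $\lambda^{-1}\mathbb Z$, losing length at most $2k/\lambda$. All endpoints lie in one window of length $w$. So there are at most $(\lambda T+1)(\lambda w+2)^{2k}$ possible resulting sets. By (4) and a union bound,
$$\mathbb P(\text{failure})\le o(1)+\eta'+(\lambda T+1)(\lambda w+2)^{2k}e^{2k}\lambda^{-1-\varepsilon}.$$
As $\lambda w=(\log\lambda)^3$ and $\eta'$ is arbitrary, this probability tends to zero uniformly over models.

Combine (5) and (6), let $\lambda\to\infty$, and then let $\varepsilon,\eta\downarrow0$. This completes the proof of Theorem 3. ∎

### 4.5 Self-exciting arrivals

**Proof of Corollary 4.** By [HO74], the Hawkes process consists of Poisson immigrants of rate $\lambda$, each followed by an independent cluster. Thus (4) holds, and the upper bound follows.

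For the lower bound, use the arrivals of Section 4.3 as immigrants and attach independent clusters. A cluster lasts for a time $\Xi/\lambda$, where the law of $\Xi$ does not depend on $\lambda$. All moments of $\Xi$ are finite, since it is bounded by the sum of the exponential birth delays in a subcritical Poisson branching process.

By the last assertion of Lemma 10, the expected number of clusters that last longer than $\sqrt{\log\lambda}/\lambda$ and meet $[\rho,\rho+w]$ is at most
$$2\,\mathbb E\big[(\lambda w+\Xi)1_{\{\Xi>\sqrt{\log\lambda}\}}\big]\to0.$$
So in Step 2 of Section 4.3, outside an event of probability $o(1)$, the time $\mathfrak s$ lies within $\sqrt{\log\lambda}/\lambda=o(h)$ of a time outside $J$.

The continuous function $(M-\widehat D)^+$ vanishes outside $J$. By Lemma 11(iii), its largest oscillation over intervals of length $o(h)$ is $o(h)$ in probability. Hence (3) still holds outside an event of probability $o(1)$, and the rest of the proof is unchanged. ∎

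## 5 The Most Favorable Dependence

We now work with the call of Theorem 5.

### 5.1 Exercise near maturity

Exercise is optimal at $t<T$ exactly when $y_t\ge\gamma(T-t)$. The function $\gamma$ is positive and non-decreasing, and it is smooth on $(0,\infty)$ by Appendix A.1. We use the known asymptotics
$$\gamma(s)\sim\sqrt{s\log(1/s)},\qquad s\downarrow0.\tag{7}$$
By put–call symmetry, (7) is the statement that the critical price of a put, with interest rate above the dividend yield, is $\mathcal K-(1+o(1))\sigma\mathcal K\sqrt{s\log(1/s)}$; see [BBRS95, LV03].

The process $K$ grows at rate $e^{-rt}(\delta X_t-r\mathcal K)\ge a_0$ in the exercise region. Also, $p:=\mathbb P(\tau^*=T)>0$, since the path can avoid the boundary and remain negative near maturity.

**Lemma 13.** *The function $\gamma(s)/\sqrt s$ is non-increasing for small $s$. The density $f$ has a version that is bounded on $(0,T-s)$ for each $s>0$ and satisfies*
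$$f(T-s)\le(p_0+o(1))\,\frac{\gamma(s)}{2s},\qquad s\downarrow0.$$

**Lemma 14.** *Let $I_s=\inf_{0\le t\le T}\{D_{T-t}+a_0t1_{\{t<s\}}\}$. Then $p_0>0$ and*
$$\liminf_{s\downarrow0}\frac{\mathbb E[I_s]}{s\gamma(s)}\ge\frac{a_0p_0}3.$$

**Proofs.** See Appendix A.3. ∎

In the next two subsections, set
$$s=\frac{p_0^2\log\lambda}{2\lambda^2}.$$
By (7), $p_0\gamma(s)\sim2\lambda s$. Theorem 5 asserts that the smallest loss is asymptotic to $a_0\lambda s^2/6$.

### 5.2 Lower bound in Theorem 5

Take any model with mean arrival rate at most $\lambda$, and any stopping time $\mathfrak t\in\mathcal T$. Summing over all arrivals in $(T-s,T)$ gives
$$\mathbb E[(T-\mathfrak t)1_{\{T-\mathfrak t<s\}}]\le\lambda s^2/2.$$
By Lemma 14,
$$\mathbb E[D_{\mathfrak t}]\ge\mathbb E[I_s]-\tfrac12a_0\lambda s^2\ge\big(\tfrac23-\tfrac12-o(1)\big)a_0\lambda s^2.$$
This proves the lower bound for both classes of models in the theorem.

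### 5.3 Upper bound in Theorem 5

Fix $\varepsilon\in(0,1/4)$. Put $R=25/p^2$ and $t_1=T-Rs$. Lemma 13 and (7) give $f\le p\lambda/2$ on $(0,t_1]$ for large $\lambda$.

*Step 1: the model.* When $\tau^*<T$, accept it with probability $\min\{1,(1-2\varepsilon)\lambda/f(\tau^*)\}$, using an independent uniform variable. Let $\tau^\circ=\tau^*$ on acceptance, and $\tau^\circ=\infty$ otherwise. Its density is $f^\circ=f\wedge(1-2\varepsilon)\lambda$.

Let $N^\circ$ consist of $\tau^\circ$ and an independent Poisson process $\Pi$ of rate $\varepsilon\lambda$. The purpose of $\Pi$ is to conceal whether $\tau^\circ$ has occurred. On $(0,t]$, the law of $N^\circ$ has density
$$\Lambda_t(\omega)=\mathbb P(\tau^\circ>t)+\frac1{\varepsilon\lambda}\sum_{t'\in\omega,\ t'\le t}f^\circ(t')$$
with respect to the law of $\Pi$.

Given the past of $N^\circ$, the event $\{\tau^\circ\ge t\}$ has probability $\mathbb P(\tau^\circ\ge t)/\Lambda_{t-}(N^\circ)$. The hazard rate of $\tau^\circ$ is $f^\circ(t)/\mathbb P(\tau^\circ\ge t)$. Thus the intensity of $N^\circ$ in its own filtration is
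$$\varepsilon\lambda+f^\circ(t)/\Lambda_{t-}(N^\circ).\tag{8}$$
Since $\Lambda\ge p$, this is at most $\lambda$ up to time $t_1$.

Let $\mathcal B=\{\Lambda_{t_1}(N^\circ)<1-\varepsilon/2\}$. Off $\mathcal B$, for $t>t_1$ and large $\lambda$,
$$\Lambda_{t-}(N^\circ)\ge\Lambda_{t_1}(N^\circ)-\mathbb P(t_1<\tau^*<T)\ge1-\varepsilon,$$
so (8) is again at most $\lambda$. On $\mathcal B$, delete all points after $t_1$. The resulting process $N'$ satisfies the hypothesis of Lemma 9, which completes it to a Poisson model.

On $\{\tau^*>t_1\}$ we have $\Lambda_{t_1}(N^\circ)=\Lambda_{t_1}(\Pi)$. The latter variable is independent of $W$ and has mean one. Its variance is at most $\varepsilon^{-1}\int f\min(f/\lambda,1)$, which tends to zero. Hence $\mathbb P(\mathcal B\mid W)=o(1)$, uniformly on $\{\tau^*>t_1\}$.

*Step 2: the loss.* Stop at $\tau^*$ if it is a point of $N'$, and at $T$ otherwise. No time $\tau^*\le t_1$ is missed. If $\tau^*=T-t$ is missed, with $t\le Rs$, the conditional loss is at most
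$$e^{-r\tau^*}\big[X_{\tau^*}(1-e^{-\delta t})-\mathcal K(1-e^{-rt})\big]=(a_0+o(1))\,t.$$
Here we used $Z_T\ge e^{-rT}(X_T-\mathcal K)$ and $X_{\tau^*}=\mathcal Ke^{\sigma\gamma(t)}$. Therefore
$$V-Y_0\le(a_0+o(1))\int_0^{Rs}t\,\Big[\big(f(T-t)-(1-2\varepsilon)\lambda\big)^++o(1)f(T-t)\Big]dt.$$
Substitute $t=xs$. By Lemma 13, $xf(T-xs)/\lambda\le(1+o(1))\gamma(xs)/\gamma(s)$, and the right side tends boundedly to $\sqrt x$ on $(0,R]$. Thus
$$\limsup_{\lambda\to\infty}\frac{\underline L(\lambda)}{a_0\lambda s^2}\le\int_0^\infty\big(\sqrt x-(1-2\varepsilon)x\big)^+dx=\frac1{6(1-2\varepsilon)^3}.$$
Letting $\varepsilon\downarrow0$ completes the proof of Theorem 5. ∎

### 5.4 Timing risk

**Proof of Corollary 6.** We have $R_T=(V-Y^{\rm Ber})-(V-Y_0)$, and $0\le V-Y^{\rm Ber}=O(1/\lambda)$ by Section 2.3. Theorem 3 gives the first claim.

For the call, $D\ge I_{T/n}$ at every Bermudan date. Lemma 14 gives $V-Y^{\rm Ber}\ge c\lambda^{-3/2}$ for large $\lambda$. By Theorem 5, $\underline L(\lambda)$ is of smaller order, which gives the second claim. ∎

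## 6 Conclusion

Knowing that stopping opportunities are Poisson does not determine even the order of the loss they cause. Under Assumption 1, and when early exercise has positive probability, adverse dependence costs a logarithmic factor beyond the bound for independent arrivals. For a call with $\delta>r$, favorable dependence recovers asymptotically the whole gap between the Bermudan and American values. Timing risk therefore takes both signs without any change in the marginal laws.

Our results are asymptotic, and the best case is determined only for one asset. Removing the opportunity at maturity can only increase the loss, so both lower bounds persist in that setting. Sharp constants for that setting, and for rewards with jumps, are left open.

## A Proofs and Supporting Results

### A.1 Regularity of the max-call

The following verification assembles known facts; compare [BD97, LS09].

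We use [AK22, Theorem 1.1], which extends [C77], together with the non-degeneracy estimate in that paper. Suppose that $U\ge0$ and $\partial_sU\ge0$, and that locally
$$\partial_sU-\sum_{i,j}a_{ij}(x)\partial_{ij}U=k(x)1_{\{U>0\}},\tag{9}$$
with smooth uniformly elliptic coefficients and smooth $k<0$. Then each free boundary point is of one of two kinds. Near a *regular* point, the boundary is a $C^\infty$ graph in a spatial direction. At a *singular* point, the parabolic blow-ups of $U$ are non-zero quadratic forms in $x$.

**Proof of Proposition 2.** Assumption 1(i) is standard. For (ii), take $\ell_t=\max_j\delta_j\sup_{t'\le t}X^j_{t'}$. Then $Z+\int\ell$ is a maximum of submartingales.

Let $P(s,x)$ be the American price at time to maturity $s>0$ and asset prices $x$. Since $P>0$, an exercise point has $\max_jx_j>\mathcal K$. The maximizing index $j$ is unique, because at a tie a short wait $t$ gains order $\sqrt t$.

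Near an exercise point, $U=P-(x_j-\mathcal K)$ is therefore a strong solution of
$$\partial_sU-\mathcal LU=(r\mathcal K-\delta_jx_j)1_{\{U>0\}},$$
where $\mathcal L$ is the Black–Scholes operator including discounting [JLL90]. Here $\partial_sU\ge0$ and $r\mathcal K-\delta_jx_j<0$. Divide $U$ by a power of $x_1$ that is annihilated by $\mathcal L$, and then put each coordinate in natural scale. This removes the lower-order terms and gives (9).

The price $P$ is non-decreasing and $1$-Lipschitz in each coordinate. So raising $x_j$ and lowering the other coordinates preserves optimality of exercise. Every blow-up thus vanishes on an orthant, and no boundary point is singular.

Return to the variables $(t,W_t)$. Time zero needs no separate treatment, since the horizon can be enlarged. Let $\xi$ be the signed spatial distance to the boundary, truncated at $\pm1$. It is continuous, and it is smooth with $|\nabla_x\xi|=1$ near $\Gamma$.

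On the continuation side, $(\partial_t+\frac12\Delta)u=a$, and $u$ is smooth up to $\Gamma$ by boundary Schauder estimates. On $\Gamma$ we have $u=0$ and $\nabla_xu=0$, hence also $\partial_tu=0$. The second normal derivative is therefore $2a$, which gives (iii).

Finally, the European price is at most $\sum_je^{-\delta_js}x_j$. This is below the payoff when $x_1$ is large and the other coordinates are fixed. So the exercise region is not empty. It has non-empty interior by the above, and $\mathbb P(\tau^*<T)>0$ follows. ∎

### A.2 Regret and localization

**Proof of Lemma 8.** For $t<t'$, postpone the stopping time that is optimal from $t$ until at least $t'$. By Assumption 1(ii), this costs at most $\mathbb E[\int_t^{t'}\ell\mid\mathcal F_t]$. Hence $v(t,W_t)+\int_0^t\ell$ is a submartingale, and $dK_t\le\ell_t\,dt$.

The set $\Gamma$ is Lebesgue null, so $K$ does not grow on it. It does not grow on $\{\xi<0\}$ either. On $O\cap\{\xi>0\}$ we have $v=g$, and Itô's formula gives $dK=a\,dt$.

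On $\{\tau^*<T\}$, there is a rational $t_0<\tau^*$ such that the path on $[t_0,\tau^*]$ stays inside one of countably many fixed compact subsets of $O$. Until it leaves that set, $\xi(t,W_t)$ is a Brownian motion with bounded drift, started below zero at time $t_0$. By Girsanov's theorem, its first zero before leaving falls in any given Lebesgue null set with probability zero. A countable union proves that $\tau^*$ has a density. ∎

**Proof of Lemma 12.** Let $Q=[0,T-\eta]\times\{|x|\le1/\eta\}$. By compactness, for large $\lambda$ the set $Q\cap\{|\xi|\le z\}$, together with a neighborhood of fixed radius, lies in a fixed compact subset of $O$. This bounds $a_\rho$.

On $Q\cap\{\xi\le-z\}$ we have $u\ge cz^2$. Near $\Gamma$ this follows from Assumption 1(iii), and away from $\Gamma$ from continuity. Further, $1_{\mathcal E}\to1_{\{\tau^*\le\vartheta\}}$, and $\rho\to\tau^*$ on the limiting event. Bounded convergence completes (i).

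Let $\bar w$ be the minimum of $w$ and the first time $t$ at which
$$|W_{\rho+t}-W_\rho|\ge\sqrt w\log\lambda\qquad\text{or}\qquad\int_0^t1_{\{|b_{t'}|\le h^{3/4}\}}\,dt'\ge h^{9/8}.$$
For $t\le\bar w$, Taylor's formula gives
$$|\xi(\rho+t,W_{\rho+t})-b_t|\le Cw(\log\lambda)^2\le h^{3/4}.\tag{10}$$
So the squares of the negative parts of $\xi$ and $b$ differ by $O(h^{3/4}\sqrt w\log\lambda)=o(h)$. Their occupation times of the positive half-line differ by at most $h^{9/8}$. Since $K_\rho=0$, part (ii) follows from Lemma 8, Assumption 1(iii) and the local uniform continuity of $a$.

The expected time that $b$ spends in $[-h^{3/4},h^{3/4}]$ before $w$ is $O(h^{3/4}\sqrt w)=o(h^{9/8})$. Hence $\bar w=w$ with conditional probability tending to one. Both $\zeta$ and the first time at which $b=z$ are of order $z^2=o(w)$ in probability. Together with (10), this gives (iii). ∎

### A.3 The call near maturity

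Let $\nu=r+\mu^2/2$ and $q(y)=\sigma^{-1}e^{\mu y}(\delta e^{\sigma y}-r)1_{\{y>0\}}$. Remove the drift of $y_t$ by Girsanov's theorem and apply the Itô–Tanaka formula. At time to maturity $s$ and state $y$, this gives
$$u=\sigma\mathcal Ke^{-r(T-s)-\mu y}\sup_{\tau\le s}\mathbb E\int_0^\tau e^{-\nu t}\Big(\tfrac12\,dL_t-q(y+W_t)\,dt\Big),\tag{11}$$
where $L$ is the local time of $y+W$ at zero.

**Proof of Lemma 13.** *Step 1: the slope of the boundary.* Since $q(0+)>0$, the function $yq(y)$ is non-decreasing on $(-\infty,\bar y]$ for some $\bar y>0$. Let $k>1$ and suppose that $ky<\gamma(k^2s)\le\bar y$.

The optimal rule at $(k^2s,ky)$ has positive gain in (11) and keeps the state below $\bar y$. By Brownian scaling, there is a stopping time $\tau\le s$ such that $k(y+W_t)\le\bar y$ for $t\le\tau$ and
$$\mathbb E\int_0^\tau e^{-\nu k^2t}\Big(\tfrac12\,dL_t-kq(k(y+W_t))\,dt\Big)>0.$$
In this range $kq(kx)\ge q(x)$. The additional discounting amounts to stopping at the minimum of $\tau$ and an independent exponential time. So (11) is positive at $(s,y)$, that is, $y<\gamma(s)$.

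Hence $\gamma(k^2s)\le k\gamma(s)$. This proves the first claim, and it gives $\gamma'(s)\le\gamma(s)/(2s)$ for small $s$.

*Step 2: surviving paths.* Let $p(t,y)$ be the density of $y_t$ on $\{\tau^*>t\}$. It is bounded for $t\ge T/2$. For fixed $t'<t$,
$$p(t,y)\le\mathbb E\big[\varphi_{t-t'}(y-y_{t'}-\mu(t-t'))1_{\{\tau^*>t'\}}\big].$$
The right side is continuous at $(t,y)=(T,0)$. Its value there is $\varphi_T(y_0+\mu T)\,\mathbb P(\tau^*>t'\mid y_T=0)$, which decreases to $p_0$ as $t'\uparrow T$. Thus
$$\limsup_{(t,y)\to(T,0)}p(t,y)\le p_0.\tag{12}$$

*Step 3: comparison with a line.* We use Strassen's argument [S67]. Fix $0\le t_0<t<T$, put $\theta=t-t_0$, and let $m$ exceed the maximum of $\gamma'$ on $[T-t,T-t_0]$.

The line $l(t')=\gamma(T-t)+m(t-t')$ lies above the exercise boundary on $[t_0,t]$, and below it just after $t$. For small $\eta$, a path with $\tau^*\in(t,t+\eta]$ therefore has its first passage over $l$ after $t_0$ in the same interval. The Bachelier–Lévy formula gives, for a suitable version of $f$,
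$$f(t)\le\mathbb E\Big[\frac{l(t_0)-y_{t_0}}{\theta}\,\varphi_\theta\big(l(t_0)-y_{t_0}-(m+\mu)\theta\big)1_{\{\tau^*>t_0\}}\Big].$$

For $t$ bounded away from $T$, take $t_0=0$ and a fixed $m$. Then $l(0)-y_0$ is bounded above, and bounded below by $\gamma(T)-y_0>0$. So $f$ is bounded there.

For $t=T-s$ with $s$ small, take $t_0=T-2s$ and $m=\gamma(s)/(2s)+1$, as Step 1 allows. Then
$$f(T-s)\le\frac1s\int_0^\infty p(t_0,l(t_0)-x)\,x\,\varphi_s(x-(m+\mu)s)\,dx.$$
The Gaussian density has mean asymptotic to $\gamma(s)/2$ and standard deviation $\sqrt s=o(\gamma(s))$. Since $l(t_0)\to0$, the claimed estimate follows from (12). ∎

**Proof of Lemma 14.** Let $\mathsf B$ be a Brownian bridge from $0$ to $y_0$ on $[0,T]$, and let
$$\mathcal A=\{\mathsf B_t<\gamma(t)\text{ for all }t\in(0,T]\}.$$
Time reversal gives $p_0=\varphi_T(y_0+\mu T)\,\mathbb P(\mathcal A)$.

By (7) and the law of the iterated logarithm, $\mathsf B_t=o(\gamma(t))$ a.s. as $t\downarrow0$. So $\mathsf B$ stays below $\gamma$ on a fixed short initial interval with positive probability. Given this, it stays below on the remaining interval with positive probability, since $y_0<\gamma(T)$. Hence $p_0>0$.

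Fix $x\in(0,1)$. Given $y_T=x\gamma(s)$, the path can be represented as
$$y_{T-t}=\mathsf B_t+x\gamma(s)(1-t/T).$$
We claim that, almost surely on $\mathcal A$,
$$\liminf_{s\downarrow0}I_s/s\ge a_0x^2.\tag{13}$$

First consider $t<s$, and fix $k\in(0,x^2)$. Uniformly in $t\le ks$ we have $y_{T-t}=(x+o(1))\gamma(s)$, whereas $\gamma(t)\le(\sqrt k+o(1))\gamma(s)$. For small $s$, the path is thus in the exercise region throughout $[T-ks,T)$. Hence $D_{T-t}\ge a_0(ks-t)^+$, and
$$D_{T-t}+a_0t\ge a_0ks\qquad(t<s).$$

Next consider $t\ge s$, and fix $x'\in(x,1)$. There is a path-dependent $t_2>0$ such that $|y_{T-t}|\le x'\sqrt{t\log(1/t)}$ whenever $s\le t\le t_2$. For such a state $y$, the expected local time in (11) satisfies
$$\mathbb E[L_t]\ge\int_{x't}^t\varphi_{t'}(y)\,dt'\ge c\,t^{(1+x')/2}.$$
Taking $\tau=t$ in (11) gives $u\ge ct^{(1+x')/2}-Ct$. After reducing $t_2$, this is at least $a_0t\ge a_0s$.

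On $[t_2,T]$, the reversed path converges uniformly to $\mathsf B$, which on $\mathcal A$ lies in the continuation region. There $u$ is bounded below by a positive constant for small $s$. Letting $k\uparrow x^2$ proves (13).

Finally,
$$\frac{\mathbb E[I_s]}{s\gamma(s)}\ge\int_0^1\varphi_T\big(x\gamma(s)-y_0-\mu T\big)\,\mathbb E\big[I_s/s\mid y_T=x\gamma(s)\big]\,dx.$$
By Fatou's lemma and (13), the lower limit is at least $a_0p_0\int_0^1x^2\,dx=a_0p_0/3$. ∎
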